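# Stability of Selfish Load Balancing with Player-Specific Rates: Stochastic Games and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by clusters in which the speed of a server depends on the job it runs, we ask when selfish dispatching keeps queues bounded. We study the dynamic game of Fardno and Etesami, in which each arriving job is split among first-in-first-out servers by a myopic best response, and we give each player its own set of servers and its own rates. First, for independent and identically distributed rounds of arrivals, we express the stability threshold as a maximum over sets of servers and approximate it additively in randomized polynomial time. For round-robin arrivals we obtain a deterministic fully polynomial approximation scheme. We then prove that deciding stability exactly under round-robin arrivals is polynomial-time equivalent to solving simple stochastic games, even with two distinct rates and at most two servers per player. If a coin decides the order of the first two players in each round, stability becomes undecidable. This holds for a fixed number of servers, with every rate equal to one except that of one player on one server. Finally, we show that for indivisible jobs with given initial loads, no algorithm can distinguish sublinear from arbitrarily fast linear growth, even for round-robin arrivals on ten servers.

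## 1 Introduction

In a repeated load balancing game with carryover, the work that is unfinished in one round delays the jobs of the next. A small inefficiency can then accumulate without bound. The first question about such a system is therefore whether its queues are stable.

Fardno and Etesami [1] answer this question for divisible jobs when all players can use all servers and see the same rates. Their players minimize the waiting cost of the current job. A comparison of job lengths with total capacity guarantees that the queues drain, and play converges to an equilibrium of a static game. In many applications, however, a job can use only some servers and runs faster on one than on another. Stability under a central dispatcher is then still decided by a linear program. It is natural to look for a similar test for selfish players.

We determine how hard this problem is. A best response equalizes the loads on the servers it uses, so it either averages two loads or leaves them uncoupled. We show that these operations can evaluate a stochastic game and, given one random bit per round, can simulate a weighted automaton. We also show that their monotonicity makes the stability threshold easy to approximate.

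### 1.1 Related Work

Gaitonde and Tardos [2] ask how much extra capacity keeps strategic queues stable; see [3] for recent results. In those models rejected packets wait with the players, whereas here the work waits at the servers. When rates depend only on the server, the stability condition for divisible jobs compares the demand confined to each set of servers with the capacity of that set [4]. Shneer and Stolyar [5] use the monotonicity of water-filling in large systems of identical servers.

For rates that depend on both job and server, Foss and Chernova [6] analyze least-workload routing of whole jobs and show that stability can depend on more than mean values; see also [7]. For monotone systems, the saturation rule of Baccelli and Foss [8] identifies the threshold with a subadditive limit, and [9] is a recent application. Part (a) of our Theorem 3 is an instance of that rule. Our concern is whether the limit can be computed.

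Gamarnik [10] proved that stability is undecidable for constrained random walks and for queues under generalized priority policies. Gamarnik and Katz [11] proved it for deterministic multiclass networks with static priorities and both finite and infinite buffers. These are the closest negative results that we know. In our systems there is no routing between queues, all buffers are infinite, service is first-in-first-out, and the dispatching rule is fixed by the players' costs.

Simple stochastic games were introduced by Condon [12], who placed them in NP ∩ coNP and asked whether they are in P. They are at least as hard as mean-payoff games [13]. Systems of monotone inequalities have been related to such games in scheduling [14] and tropical geometry [15], and we use that method for the upper bound in Theorem 7.

For undecidability we start from probabilistic automata [16]. The idea of representing signed linear maps by averaging, up to scale, goes back to Turakainen [17]. Ergodic blind stochastic games [18] show a similar contrast between approximate and exact computation.

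### 1.2 Contributions

- **Threshold and approximation.** For i.i.d. rounds we give a formula for the threshold and an additive approximation algorithm (Theorem 3). For round-robin arrivals, $\lceil m/\varepsilon\rceil$ rounds on $m$ servers determine it within a factor $1+\varepsilon$, whatever the rates (Theorem 4).
- **Equivalence with simple stochastic games.** Exact stability under round-robin arrivals is polynomial-time equivalent to Condon's problem (Theorem 7). By contrast, some equilibrium of the static game can always be found in polynomial time (Theorem 2).
- **Undecidability.** One exceptional rate and one random swap per round make stability undecidable (Theorem 8).
- **The role of divisibility.** For indivisible jobs and given initial loads, even the growth rate under round-robin arrivals cannot be approximated (Theorem 9).

### 1.3 Organization and Notations

Section 2 defines the games. Sections 3 and 4 treat the static and dynamic games, and Section 5 concludes. Two proofs are deferred to the Appendix.

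Vector inequalities are coordinatewise, and $\|\cdot\|$ is the maximum norm. Adding a scalar to a vector adds it to every coordinate. Inputs to algorithms are rational.

| Notation | Definition |
|---|---|
| $n$, $m$ | numbers of players and servers |
| $\lambda_i$, $S_i$ | job length and server set of player $i$ |
| $\mu_{ij}$ | rate of player $i$ on server $j\in S_i$ |
| $p_{ij}$, $p_{\max}$ | processing time $\lambda_i/\mu_{ij}$ and its maximum |
| $w_j^t$ | time needed to clear server $j$ at step $t$ |
| $\ell$ | number of steps in a round |
| $x^T$ | saturated state after $T$ rounds |
| $\gamma$, $\rho$ | saturated growth per round and per step |

## 2 Problem Formulation

### 2.1 Static Load Balancing Game

Player $i\in[n]$ has a job of length $\lambda_i>0$, a nonempty set $S_i\subseteq[m]$ of servers, and rates $\mu_{ij}>0$ for $j\in S_i$. Its action $a_i$ is a probability vector supported on $S_i$. We measure loads in units of time. A player who finds loads $w$ pays

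$$D_i(a_i,w)=\lambda_i\sum_{j\in S_i}a_{ij}\Big(w_j+\frac{a_{ij}p_{ij}}2\Big),\tag{1}$$

which is the completion time integrated over the pieces of its job. In the static game with initial loads $w^0\ge0$, player $i$ finds $w_j=w_j^0+\sum_{k\ne i}a_{kj}p_{kj}$. The model of [1] is the case $S_i=[m]$ and $\mu_{ij}=\mu_j$.

### 2.2 Dynamic Load Balancing Game

At each step $t$, one player $i$ receives a job and chooses the action $a_i^t$ that minimizes $D_i(\cdot,w^t)$. Every server then works for one time unit:

$$w_j^{t+1}=(w_j^t+a_{ij}^tp_{ij}-1)^+,$$

where the added term is zero for $j\notin S_i$.

Steps are grouped into *rounds* of length $\ell$. The lists of players arriving in successive rounds are i.i.d., with an explicitly given distribution. Independent arrivals correspond to $\ell=1$. Under *round-robin* arrivals, every round is the list $1,\dots,n$.

The system is *stable* if the sequence $(w^t)$ is bounded in probability. For deterministic arrivals this means that it is bounded.

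**Example 1.** Two players alternate on two initially empty servers. Both have jobs of length $5$, and their rates are $(3,1)$ and $(1,3)$. If each used only its fast server, each server would receive $5/3$ units of work every two steps, and the system would be stable. This allocation is even an equilibrium of the static game. In the dynamic game, however, each job finds equal loads and raises both by $5/4$. The loads grow by $1/4$ per step.

## 3 Theoretical Results for the Static Game

We first describe the best response. For $x\in\mathbb R^m$, let $C_i(x)$ be the unique solution $C$ of

$$\sum_{j\in S_i}\mu_{ij}(C-x_j)^+=\lambda_i.\tag{2}$$

Set $f_i(x)_j=\max\{x_j,C_i(x)\}$ for $j\in S_i$, and $f_i(x)_j=x_j$ otherwise.

**Lemma 1.** *The unique best response of player $i$ turns the loads $x$ into $f_i(x)$. Moreover:*

1. *$f_i$ is piecewise affine, and $x\le f_i(x)\le x+p_{\max}$.*
2. *$f_i$ is monotone, $f_i(x+c)=f_i(x)+c$ for scalars $c$, and $\|f_i(x)-f_i(y)\|\le\|x-y\|$.*
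3. *If $x\le y$ and $x_j<y_j$, then $f_i(x)_j<f_i(y)_j$. If in addition $j$ and $k$ both receive positive shares at $x$, then $f_i(x)_k<f_i(y)_k$.*

**Proof.** The cost (1) is strictly convex, with partial derivatives $\lambda_i(x_j+a_{ij}p_{ij})$. The optimality conditions give $a_{ij}=(C-x_j)^+/p_{ij}$, and $\sum_ja_{ij}=1$ is (2). This proves the formula and part 1.

By (2), $C_i$ is monotone and commutes with adding scalars, so the same holds for $f_i$. Applying $f_i$ to $x\le y+\|x-y\|$ completes part 2.

For part 3, if $j$ receives nothing at $x$, then $f_i(x)_j=x_j<y_j\le f_i(y)_j$. Otherwise $x_j<C_i(x)$, and (2) gives $C_i(y)>C_i(x)$, which proves both claims. ∎

In particular, stability does not depend on $w^0$. The next result uses the lexicographic argument of [19].

**Theorem 2.** *Let $L_j(a)=w_j^0+\sum_ia_{ij}p_{ij}$. A profile $a$ is a pure Nash equilibrium (NE) if and only if each player $i$ uses only servers that minimize $L_j(a)$ over $S_i$. A pure NE can be computed in polynomial time.*

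**Proof.** The characterization is the optimality condition above. Choose a profile whose loads, sorted in decreasing order, are lexicographically smallest. This takes polynomial time by linear programming [20]. If player $i$ used $j$ while $L_k<L_j$ for some $k\in S_i$, moving a small share from $j$ to $k$ would decrease the sorted vector. Hence the profile is a NE. ∎

## 4 Theoretical Results for the Dynamic Game

Let $F_T$ be the composition of the maps $f_i$ in round $T$. The *saturated system* receives the same jobs but performs no service: $x^0=0$ and $x^T=F_T(x^{T-1})$. By Lemma 1, $\max_jx_j^T$ is subadditive. Kingman's theorem gives a constant

$$\gamma=\lim_{T\to\infty}\frac{\max_jx_j^T}{T}=\inf_{T\ge1}\frac{\mathbb E\max_jx_j^T}{T}\qquad\text{almost surely.}$$

We call $\rho=\gamma/\ell$ the *effective load*.

Induction over the steps gives two comparisons with the actual system:

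$$w^{T\ell}\ge x^T-T\ell,\tag{3}$$

$$w^{(T-1)\ell}\le y\ \text{ and }\ y\ge\ell\quad\Longrightarrow\quad w^{T\ell}\le F_T(y)-\ell.\tag{4}$$

The second holds because no server idles during a round started from $y$.

### 4.1 The Threshold and Its Approximation

For a nonempty set $A$ of servers, let $F_T^A$ be the round map on $\mathbb R^A$ that keeps only the players with $S_i\subseteq A$. Let $\gamma_A$ be the growth per round of the *smallest* coordinate under these maps. It exists by superadditivity.

**Theorem 3.** *For i.i.d. rounds:*

*(a) The system is stable if $\rho<1$, and $\max_jw_j^t$ grows linearly almost surely if $\rho>1$.*

*(b) $\gamma=\max_A\gamma_A$.*

*(c) A randomized algorithm estimates $\rho$ within $\pm\varepsilon p_{\max}$, with probability at least $3/4$, in time polynomial in the input size and $1/\varepsilon$.*

**Proof.** See Appendix A.1. ∎

**Remark 1.** Suppose that $\mu_{ij}=\mu_j$, and let $q_i$ be the arrival frequency of player $i$. In the system restricted to $A$, the sum $\sum_{j\in A}\mu_jx_j$ equals the total length received. Part (b) then gives the familiar formula

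$$\rho=\max_A\frac{\sum_{i:S_i\subseteq A}q_i\lambda_i}{\sum_{j\in A}\mu_j}.$$

For round-robin arrivals, write $F$ for the round map. We use Kohlberg's theorem [21]: a nonexpansive piecewise affine map $F:\mathbb R^m\to\mathbb R^m$ admits vectors $u,\chi$ such that $F(u+s\chi)=u+(s+1)\chi$ for all $s\ge0$.

**Theorem 4.** *Under round-robin arrivals:*

*(a) $x^T/T$ converges to the load vector of a pure NE of the static game with zero initial loads.*

*(b) $T\gamma\le\max_jx_j^T\le(T+m-1)\gamma$ for all $T\ge1$. Hence $\rho$ has a fully polynomial approximation scheme.*

*(c) The system is stable if and only if $\rho\le1$. In that case,*

$$\max_jw_j^{Tn}\le mn+\Big(\max_jw_j^0-Tn(1-\rho)\Big)^+.$$

**Proof.** Kohlberg's theorem gives $x^T=T\chi+O(1)$, so $\gamma=\max_j\chi_j$ and

$$F(u)\le u+\gamma.\tag{5}$$

Any limit point of the time-averaged saturated actions has loads $\chi$. If $j,k\in S_i$ and $\chi_j>\chi_k$, player $i$ eventually stops using $j$. Theorem 2 now gives (a).

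Next we compress $u$. Suppose that a proper nonempty set $A$ satisfies $\min_Au>b$, where $b=\max_{A^c}u+\gamma$. Lower all coordinates in $A$ by the same amount, so that their minimum becomes $b$.

We claim that no action in the round changes. By (5), the servers outside $A$ stay at or below $b$ in the round started from $u$. A player with a server outside $A$ therefore has level $C_i\le b$, and (2) has the same solution after the lowering. A player with $S_i\subseteq A$ sees only a common shift. Induction over the round proves the claim, so (5) is preserved.

Repeating this operation makes all gaps between consecutive sorted coordinates at most $\gamma$. After a shift, $0\le u\le(m-1)\gamma$. Thus $x^T\le F^T(u)\le u+T\gamma$, which is the upper bound in (b). The lower bound is subadditivity. Simulating $\lceil m/\varepsilon\rceil$ rounds gives relative error at most $\varepsilon$. The numbers have polynomial length, because each job applies an affine map with coefficients of polynomial length.

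If $\rho>1$, then (3) gives instability. If $\rho\le1$, then (4) and (5) give, by induction,

$$w^{Tn}\le u+n+\big(\max_jw_j^0-T(n-\gamma)\big)^+.$$

This proves (c). ∎

### 4.2 Equivalence with Simple Stochastic Games

Our reductions assemble a round from *blocks* of $m$ jobs, each job belonging to a separate player. The *effect* of a block is its saturated map followed by subtraction of $m$. Thus the effects of the blocks in a round compose to $F-n$. A *dedicated* job has one server and rate one.

**Lemma 5.** *There are blocks with the following effects.*

- ***Shift:*** *$x\mapsto x+b$, for any fixed vector $b>-m$.*
- ***Average of $j,k$:*** *if $|x_j-x_k|\le m$, both coordinates become $(x_j+x_k)/2$. The last job of this block gives positive shares to both servers.*
- ***Valve $j\to k$ with rates $(\alpha,\alpha')$:*** *if $x_j\le x_k$, nothing changes. If $0\le x_j-x_k\le m$, both coordinates become $(\alpha x_j+\alpha'x_k)/(\alpha+\alpha')$.*

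*The last two blocks leave the other coordinates unchanged.*

**Proof.** For a shift, give each server $j$ a dedicated job of length $m+b_j$.

For an average, give every server other than $j,k$ a dedicated job of length $m$. Then send two jobs of length $m$ with unit rates on $\{j,k\}$. The first equalizes the two servers, and the second splits evenly.

For a valve, give every server other than $j$ a dedicated job of length $m$. Then send a job of length $\alpha m$ with rate $\alpha$ on $j$ and $\alpha'$ on $k$. If $x_j\le x_k$, it goes entirely to $j$. If $0\le x_j-x_k\le m$, its level is $m+(\alpha x_j+\alpha'x_k)/(\alpha+\alpha')$. Indeed, this number is at least both $x_j$ and $x_k+m$, and it solves (2). ∎

Each valve disturbs both of its servers. The next lemma shows that a chain of valves can read a value while disturbing it only exponentially little. Fix a rational $\kappa>1$. A *group* is a set of $L$ servers, and it *holds* $X$ if all its coordinates equal $X$.

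**Lemma 6.** *For two disjoint groups there is a sequence of $O_\kappa(L^2)$ valves, with rates in $\{1,\kappa\}$, with the following property. If the groups hold $X$ and $Y$ with $|X-Y|\le m$, the result is within $2\kappa^{-L}|X-Y|$ of the state in which they hold $X$ and $\max\{X,Y\}$. The same is true with $\min$ in place of $\max$.*

**Proof.** Number the servers $1,\dots,2L$, starting with the group that holds $X$. A *sweep* applies the valves $l\to l+1$ with rates $(\kappa,1)$ for $l=1,\dots,2L-1$. If $X\le Y$, sweeps change nothing.

Suppose that $X>Y$. The coordinates are nonincreasing in $l$ and remain so. Hence every valve averages, and $\sum_l\kappa^{-l}x_l$ is conserved. The corresponding weighted mean is within $\kappa^{-L}(X-Y)$ of $X$.

Put $g_l=x_l-x_{l+1}\ge0$ and $\Phi=\sum_l\kappa^{-l/2}g_l$. Valve $l$ sets $g_l$ to zero. It passes the fraction $1/(\kappa+1)$ of this gap to $g_{l-1}$ and the fraction $\kappa/(\kappa+1)$ to $g_{l+1}$, when these exist. It therefore lowers $\Phi$ by at least $(1-\theta)\kappa^{-l/2}g_l$, where

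$$\theta=\frac{2\sqrt\kappa}{\kappa+1}<1.$$

Within a sweep, $g_l$ can only increase before its valve is applied. So each sweep multiplies $\Phi$ by at most $\theta$.

Take $r=O_\kappa(L)$ sweeps with $\theta^r\le\kappa^{-2L}$. Then $x_1-x_{2L}\le\kappa^L\Phi\le\kappa^{-L}(X-Y)$. Every coordinate is thus within $2\kappa^{-L}(X-Y)$ of $X$.

For the minimum, use the valves $l+1\to l$ with rates $(1,\kappa)$ and apply the same argument to $-x$. ∎

A *simple stochastic game* (SSG) has vertices $1,\dots,N$ and two sinks, with payoffs $0$ and $1$. Each vertex has two successors. The next move is chosen by a maximizer, a minimizer, or a fair coin, according to the type of the vertex. The value $v_k$ of vertex $k$ is accordingly the maximum, minimum, or mean of its successors' values. The SSG problem asks whether $v_1>1/2$.

We use two facts from [12]. First, one may assume that the game is *stopping*, meaning that a sink is reached almost surely under all strategies. Second, the values are rationals with denominators at most $4^N$.

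We can now state the first main result.

**Theorem 7.** *Deciding stability under round-robin arrivals is polynomial-time Turing equivalent to the SSG problem. In particular, it lies in NP ∩ coNP. For every fixed rational $\kappa>1$, the equivalence also holds for instances in which $|S_i|\le2$, all rates belong to $\{1,\kappa\}$, and all job lengths belong to $\{m-\frac12,\,m,\,m+\frac12,\,\kappa m\}$.*

**Proof.** *Step 1: from stability to games.* By (5) and Theorem 4, the system is stable if and only if $F(u)\le u+n$ for some $u$. Consider the following inequalities, with $u^{n+1}=u^1$:

$$\begin{aligned}
u_j^{i+1}&\ge\max\{u_j^i,c_i\}-1&&(j\in S_i),\\
u_j^{i+1}&\ge u_j^i-1&&(j\notin S_i),\\
y_{ij}&\ge\min\{u_j^i,c_i\}&&(j\in S_i),\\
c_i&\ge\frac{\lambda_i+\sum_{j\in S_i}\mu_{ij}y_{ij}}{\sum_{j\in S_i}\mu_{ij}}.
\end{aligned}\tag{6}$$

Suitable $y_{ij}$ exist exactly when $\sum_j\mu_{ij}(c_i-u_j^i)^+\ge\lambda_i$, that is, when $c_i\ge C_i(u^i)$. This expresses the water level as a reservation value in the sense of Weitzman [22]. Thus (6) amounts to $u^{i+1}\ge f_i(u^i)-1$ for all $i$, and it is feasible exactly when the system is stable.

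Write (6) as $z\ge\Gamma(z)$. Each coordinate of $\Gamma$ is a constant plus a maximum, minimum, or convex combination of variables. Hence $\Gamma$ is the dynamic programming operator of a turn-based stochastic game of polynomial size.

By Kohlberg's theorem and monotonicity, $z\ge\Gamma(z)$ is feasible if and only if $\lim_T\Gamma^T(0)/T\le0$. This limit is the vector of mean-payoff values of the game [23]. Computing these values, with rewards and probabilities in binary, is polynomial-time Turing reducible to the SSG problem [24].

*Step 2: a certificate for the game.* Conversely, take a stopping SSG. Prepend a chain of $2N+2$ coin vertices that leads to sink $0$ with probability $2^{-2N-2}$, and to the old start otherwise. By the denominator bound, this preserves the answer and makes the starting value different from $1/2$. Renaming the vertices and $N$, we have

$$|v_1-\tfrac12|\ge\tfrac12\,4^{-N}.$$

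Let $h_k$ be the largest expected number of moves from $k$ to a sink, over all strategies of both players. It equals one plus the maximum of its successors' values of $h$ at a player's vertex, and one plus their mean at a coin vertex.

The vertices can be ordered after the sinks so that each coin vertex has an earlier successor and each player's vertex has only earlier successors. Otherwise the players could keep play among the remaining vertices forever. Hence a sink is reached within $N$ moves with probability at least $2^{-N}$, and $h\le N2^N\le4^N$.

Define $\Psi:\mathbb R^N\to\mathbb R^N$ by applying the rule of each vertex to its successors, where sinks $0$ and $1$ are given the values $x_1-\frac12$ and $x_1+\frac12$. Put

$$\sigma=\operatorname{sign}(v_1-\tfrac12),\qquad\delta=\tfrac12\,16^{-N},\qquad u=v-\sigma\delta h.$$

Then $u\in[-\frac12,\frac32]^N$ and $\sigma(u_1-\frac12)\ge0$. If $\sigma=1$, the sink values used in $\Psi(u)$ are at least the true payoffs. The equations for $v$ and $h$ then give $\Psi(u)_k\ge v_k-\delta(h_k-1)=u_k+\delta$. The case $\sigma=-1$ is symmetric, so

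$$\sigma\big(\Psi(u)-u\big)\ge\delta.\tag{7}$$

*Step 3: evaluating $\Psi$ in one round.* We have four operations on groups. Lemma 6 provides maximum and minimum. A shift adds $\pm\frac12$ to a group. Finally, $L$ average blocks replace the values of two groups by their mean. A maximum followed by a minimum copies one group to another.

Use groups $X_k,Y_k$ for each vertex, one group for each sink, and a group $Z$. Thus $m=(2N+3)L$. Let $E(x)$ be the state in which $X_k$ holds $x_k$ and all other groups hold $x_1$. The round runs this program:

1. Shift the groups of sinks $0$ and $1$ by $-\frac12$ and $+\frac12$.
2. For each vertex $k$, copy the values of its successors from their $X$-groups or sink groups to $Y_k$ and $Z$. Apply the rule of $k$, leaving the result in $Y_k$.
3. Copy each $Y_k$ to $X_k$. Then copy $X_1$ to every group other than $X_1,\dots,X_N$.

With exact operations, the program maps $E(x)$ to $E(\Psi(x))$. For $x\in[-\frac12,\frac32]^N$, all values stay in $[-1,2]$. Each of the $O(N)$ operations, started from its exact input, therefore has error at most $6\kappa^{-L}$. By nonexpansiveness, the total error is at most the sum of these errors. For a suitable $L=O_\kappa(N)$,

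$$\|F(E(x))-n-E(\Psi(x))\|\le\delta/2\qquad\text{for }x\in[-\tfrac12,\tfrac32]^N.\tag{8}$$

If $\sigma=1$, then (7) and (8) give $F(E(u))\ge E(u)+n+\delta/2$. Iterating with Lemma 1 gives $\gamma>n$, so the system is unstable. If $\sigma=-1$, the reverse inequalities give $\gamma<n$, so it is stable. The instance has polynomial size and the stated rates and lengths. ∎

**Remark 2.** Draining can take exponential time even with these small numbers. Apply Step 3 to a chain of $N$ coin vertices with $v_1=\frac12-2^{-N}$. Then $\Psi(v)\ge v-2^{-N}$, so $0<n-\gamma\le2^{1-N}$. Starting from equal loads, lowering the largest load by one unit takes at least $2^{N-1}$ rounds, although $\rho<1$.

### 4.3 Undecidability with One Random Swap

We say that arrivals are *round-robin with one swap* if each round is $1,2,3,\dots,n$ or $2,1,3,\dots,n$, according to an independent fair coin.

We reduce from the following problem. Given integer matrices $M_1,M_2$ of size $d\times d$ and integer vectors $\xi,\zeta$, decide whether there is a *witness*, namely a word $\omega_1\cdots\omega_k$ over $\{1,2\}$ with

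$$\zeta^\top M_{\omega_k}\cdots M_{\omega_1}\xi>0.\tag{9}$$

This is undecidable for some fixed $d$. Indeed, for probabilistic automata with two letters and a fixed number of states, it is undecidable whether some word has acceptance probability above a given rational threshold [16]. Subtracting the threshold from the acceptance vector and clearing denominators gives (9).

**Theorem 8.** *There is a constant $m$ such that the following holds for every fixed rational $\kappa>1$. Stability under round-robin arrivals with one swap is undecidable on $m$ servers, even if $|S_i|\le2$ for all $i$, one rate $\mu_{ij}$ equals $\kappa$, and all other rates equal one.*

*More precisely, no algorithm distinguishes such instances whose loads are bounded uniformly over all coin sequences from those whose largest load grows linearly almost surely.*

**Proof.** *Step 1: arithmetic with unit rates.* A *register* $r$ is a pair of servers $r_+,r_-$. It holds $y$ if their coordinates are $y$ and $-y$. Averaging its two servers *clears* it. We *mix* registers $r,s$ by averaging $r_+,s_+$ and also $r_-,s_-$. We halve a register by mixing it with an empty scratch register and then clearing the scratch register.

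Each instruction below can be executed up to a factor $1/2$ applied to all registers. In each case, we halve the registers that the instruction does not name.

| Instruction | Blocks |
|---|---|
| $s\leftarrow0$ | Clear $s$. |
| $s\leftarrow\pm r$ | Clear $s$ and mix $r,s$. For the minus sign, exchange the roles of $s_+,s_-$. |
| $(r,s)\leftarrow(r+s,\,r+s)$ | Mix $r,s$. |
| $(r,s)\leftarrow(0,\,\max\{r,0\})$ | Clear $s$, apply unit-rate valves $r_+\to s_+$ and $s_-\to r_-$, and clear $r$. |

The instructions are positively homogeneous. A program of $J$ instructions is therefore executed exactly, up to the factor $2^{-J}$. Coordinates that start in $[-m/2,m/2]$ stay there, so Lemma 5 applies throughout.

*Step 2: reading the coin.* The first block acts on an empty register $z$. Player 1 has a dedicated job of length $m$ on $z_+$. Player 2 has a job of length $m$ with unit rates on $\{z_+,z_-\}$. Every other server then gets a dedicated job of length $m$.

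Let $\beta=1$ if the two players are swapped, and $\beta=0$ otherwise. After this block, $z$ holds $\beta m/2$. A shift then puts $m/2$ in an empty register $e$. For any stored value $y$ with $|y|\le m/2$,

$$\beta y=\max\{y-e+z,0\}-\max\{-y-e+z,0\}.$$

Thus a program can multiply stored values by $\beta$ or $1-\beta$.

*Step 3: the round.* The stored state consists of a scalar $b$ and vectors $y^0,y^1,y^2\in\mathbb R^d$, all initially zero. The program performs the simultaneous update

$$\begin{aligned}
b&\leftarrow z,&\qquad y^0&\leftarrow\beta\,(b\,\xi+M_1y^1+M_2y^2),\\
y^1&\leftarrow(1-\beta)y^0,&y^2&\leftarrow(1-\beta)y^1.
\end{aligned}\tag{10}$$

It then writes $\zeta^\top y^0$ to a register $o$ and clears all remaining auxiliary registers. Integer multiples are computed by repeated addition, so the number of registers depends only on $d$. This fixes $m$.

The round ends with the valve $o_+\to o_-$ with rates $(\kappa,1)$, followed by an average of $o_+,o_-$. This is the only occurrence of the rate $\kappa$. If $o\le0$, these two blocks clear $o$. If $o>0$, they leave both servers at $\frac{\kappa-1}{\kappa+1}\,o>0$.

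Define the *reference run* by omitting this last valve, so that $o$ is always cleared. The *true run* is $x^T-Tn$. By monotonicity, the true run dominates the reference run.

In the reference run, $b$, $y^1$ and $y^2$ can be nonzero only if the coin sequence ends in $1$, $10$ and $100$, respectively. So at most one term in the update of $y^0$ is nonzero. By induction, each of $y^0,y^1,y^2$ is a nonnegative multiple of some $M_{\omega_k}\cdots M_{\omega_1}\xi$. Conversely, from the zero state, the coin sequence

$$11\,0^{\omega_1}1\,0^{\omega_2}1\cdots0^{\omega_k}1\tag{11}$$

makes $y^0$ a positive multiple of that vector. The sequence $000$ returns every reference state to zero.

*Step 4: no witness.* In this case $o$ is never positive, so the two runs coincide. Hence $\|x^T-Tn\|\le m/2$ for every coin sequence. By (4) and induction,

$$w^{Tn}\le x^T-Tn+n+m+\max_jw_j^0.$$

The loads are uniformly bounded.

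*Step 5: a witness.* Let $W$ be the sequence (11) for a witness, followed by $0^m$. Run $W$ from the zero state, and consider the set of servers on which the true run strictly exceeds the reference run.

By part 3 of Lemma 1, this set never shrinks. It contains $o_+$ and $o_-$ at the end of (11). If it contains one server of an average block, it contains both after that block. The pairs averaged in a round form a connected graph, because every register is mixed with the scratch register and the scratch register is cleared.

After $m$ further rounds, the set therefore contains all servers, while the reference state is zero. So $W$ takes the zero state to a true state with all coordinates at least some $\delta>0$.

Now divide an infinite coin sequence into segments of length $|W|+3$. By monotonicity and invariance under common shifts, each segment equal to $000W$ increases by $\delta$ the margin by which the true run dominates the reference run in all coordinates. No other segment decreases this margin. Such segments have positive frequency almost surely, and the reference run is bounded. Hence $\gamma>n$, and (3) gives linear growth. ∎

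### 4.4 Indivisible Jobs

For divisible jobs, the hardness concerns the exact threshold, which Theorems 3 and 4 approximate. Suppose instead that each job must go whole to one server. Minimizing (1) then means minimizing $w_j+p_{ij}/2$. Monotonicity is lost, and approximation becomes impossible.

**Theorem 9.** *Consider indivisible jobs, round-robin arrivals, $|S_i|\le2$, arbitrary positive rational rates, and initial loads given as part of the input.*

*(a) Boundedness of $(w^t)$ is undecidable on eight servers.*

*(b) For every $K>0$, no algorithm distinguishes ten-server instances with $\max_jw_j^t=O(\sqrt t)$ from those with $\liminf_t\max_jw_j^t/t\ge K$.*

**Proof.** See Appendix A.2. ∎

## 5 Conclusions

With common rates, the stability threshold of selfish load balancing is a ratio of demand to capacity. With player-specific rates and divisible jobs, it can still be approximated efficiently in the senses of Theorems 3 and 4. An exact test, however, is equivalent to solving simple stochastic games under round-robin arrivals, and it does not exist once two players arrive in random order. For indivisible jobs, approximation is impossible as well.

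Our hardness proofs rely on a prescribed order for most arrivals. They do not settle the complexity of exact stability when every arrival is drawn independently. Players who take their future jobs into account also remain to be studied.

## A Omitted Proofs

### A.1 Proof of Theorem 3

We compare the saturated system with a discounted one, whose coordinates concentrate around their means.

Put $B=\ell p_{\max}$, so that $x\le F_T(x)\le x+B$. Fix $0<\eta\le1/8$ and extend the rounds to all $T\in\mathbb Z$. The recursion

$$U^T=F_T\big((1-\eta)U^{T-1}\big)$$

is a contraction on $[0,B/\eta]^m$. Iterating from the remote past gives a stationary ergodic solution.

Changing round $T-k$ changes $U^T$ by at most $B(1-\eta)^k$. The Efron–Stein inequality therefore gives $\operatorname{Var}U_j^T\le B^2/\eta$. Set

$$\bar u=\mathbb EU^0,\qquad Z^T=\|U^T-\bar u\|,\qquad\hat\gamma=\eta\max_j\bar u_j,\qquad\Delta=mB\eta^{1/3}.$$

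Then $\mathbb E(Z^T)^2\le mB^2/\eta$, and hence $\eta\,\mathbb EZ^T\le\Delta$.

*Upper bound.* Since $U\le(1-\eta)U+\eta\max_jU_j$,

$$F_T(U^{T-1})\le U^T+\eta\max_jU_j^{T-1}.\tag{12}$$

Iterating and applying the ergodic theorem gives $\gamma\le\eta\,\mathbb E\max_jU_j^0\le\hat\gamma+\Delta$.

*Lower bound.* Put $g=B\eta^{-2/3}\ge4B$. Sort the servers by decreasing $\bar u_j$. Let $A$ contain those before the first gap larger than $g$, or all servers if there is no such gap. Then $\eta\min_A\bar u\ge\hat\gamma-\Delta$.

If $Z^{T-1}\le g/4$, every coordinate of $(1-\eta)U^{T-1}$ in $A$ exceeds every coordinate outside $A$ by at least $B$. During that round, players with a server outside $A$ put nothing on $A$. Thus $U_A^T=F_T^A((1-\eta)U_A^{T-1})$. In every other case, the left side exceeds the right side by at most $B$. Consequently,

$$F_T^A(U_A^{T-1})\ge U_A^T+\eta\min_{j\in A}U_j^{T-1}-B\,\mathbf 1\{Z^{T-1}>g/4\}.$$

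Chebyshev's inequality gives $B\Pr(Z^0>g/4)\le16\Delta$. Iterating yields $\gamma_A\ge\hat\gamma-18\Delta$. Deleting jobs can only lower loads, so $\gamma_{A'}\le\gamma$ for every set $A'$. We have shown that

$$\hat\gamma-18\Delta\le\max_A\gamma_A\le\gamma\le\eta\,\mathbb E\max_jU_j^0\le\hat\gamma+\Delta.\tag{13}$$

Letting $\eta\to0$ proves (b).

For (a), the case $\rho>1$ follows from (3). If $\rho<1$, use (13) to choose $\eta$ with $\eta\,\mathbb E\max_jU_j^0<\ell$. Define

$$Q^0=\max_jw_j^0,\qquad Q^T=\Big(Q^{T-1}+\eta\max_jU_j^{T-1}-\ell\Big)^+.$$

This recursion has stationary ergodic increments with negative mean, so it is bounded in probability [25]. By (4) and (12), $w^{T\ell}\le U^T+Q^T+\ell$ for all $T$. Loads rise by at most $B$ within a round, so the system is stable.

For (c), let $\varepsilon\le1$ and $\eta=(\varepsilon/(23m))^3$. Run the discounted recursion from zero for $T=\lceil\eta^{-1}\ln\eta^{-1}\rceil$ rounds. The result is within $B$ of $U^T$. Output $\eta/\ell$ times its largest coordinate. With probability at least $3/4$ we have $\eta Z^T\le4\Delta$. By (13), the error is then at most $(\eta B+22\Delta)/\ell\le\varepsilon p_{\max}$. The numbers have polynomial length, as in Theorem 4. ∎

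### A.2 Proof of Theorem 9

We simulate a two-counter machine by finite automata moving on a line. Say that a list of jobs *realizes* a map if its saturated action is that map plus a fixed scalar. Dedicated jobs realize every rational shift.

A job with processing times $p$ on $j$ and $q$ on $k$ chooses $k$ when $x_j-x_k>(q-p)/2$. Surrounding it with shifts realizes, for any rational $c$ and $p,q>0$, the operation

$$\mathrm{Test}(j,k;c,p,q):\quad\text{if }x_j-x_k>c,\text{ subtract }p\text{ from }x_j\text{ and add }q\text{ to }x_k.$$

No ties will occur.

*Agents.* An *agent* is a pair of servers $(j,k)$. Its position is the integer $x_k$. Its state is encoded by $x_j-x_k$, which ranges over a finite set of rationals $y_1>\dots>y_r$.

Any transition rule can be realized. Suppose that state $y_s$ should become $y_s'$ and cause a displacement $d_s$. Choose $c_s\in(y_{s+1},y_s)$, where $y_{r+1}=y_r-1$, and a large rational $R$. For $s=1,\dots,r$, apply

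$$\mathrm{Test}(j,k;\ c_s,\ R-d_s+y_s-y_s',\ R+d_s).$$

In state $y_s$, test $s$ is the first to fire. It leaves the difference $y_s'-2R$, so no later test fires. Adding $R$ to $x_j$ and subtracting $R$ from $x_k$ completes the transition.

Two agents $(j,k)$ and $(j',k')$ can also compare positions. Keep their codes in $[0,1/8]$, and let $\epsilon>0$ be smaller than the distance between any two codes of either agent. For $c\in\mathbb Z+\frac12$, the operation $\mathrm{Test}(j,j';c,\epsilon,\epsilon)$ fires exactly when the difference of their positions exceeds $c$. Each new code determines both the old state and the outcome. A transition then recodes this information in $[0,1/8]$.

Hence, in one round, every agent can learn the exact offset of each other agent within distance $3$, and then make any finite-state move.

*The machine.* Fix a two-counter machine started with zero counters. Its halting problem is undecidable [26]. Use four agents: an origin at $0$, a head, and two markers. Marker $k\in\{1,2\}$ stands at seven times the value of counter $k$. It moves by $\pm7$ when it sees the head at offset $\pm k$, and otherwise stays still.

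The head stores the machine's state and starts each instruction at the origin, where it sees which counters are zero. To change counter $k$, it walks to marker $k$ in steps of $7$. It steps aside by $\pm k$ for one round, steps back, and walks back to the origin. When the machine halts, the head moves to $3$, the origin responds by moving to $1$, and all agents stop.

Positions are nonnegative. Raising a counter to $c$ takes at least $c(c-1)/2$ rounds, so positions are $O(\sqrt T)$ after $T$ rounds.

Let $c_0>0$ be the scalar added by a round, and let $n$ be its number of jobs. Multiply all processing times and initial coordinates by $n/c_0$, and add a large constant to the initial loads. No server ever idles, and service cancels the added scalar. So the actual loads at the ends of rounds are a fixed affine image of the simulated coordinates.

The loads are thus bounded exactly when the counters are. A test for this would decide halting: a machine with unbounded counters does not halt, and one with bounded counters can be run until it halts or repeats a configuration. This proves (a).

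*Amplification.* For (b), before rescaling, add servers $a,b$ with $x_a=0$ and $x_a-x_b=P/2-3/4$, where $P>2$. Append the following to each round:

1. Apply $\mathrm{Test}(j,a;\frac12,\epsilon,\frac34)$, where $j$ is the first server of the origin. Then restore the origin's code by a transition.
2. Send a job with times $(1,P)$ on $(a,b)$, and then a job with times $(P,1)$.
3. Shift $a$ and $b$ by $-1$.

Until the machine halts, the test does not fire and $x_a-x_b<(P-1)/2$. Both jobs choose their fast servers, so $x_a$ and $x_b$ do not change. A machine that never halts therefore gives loads $O(\sqrt t)$.

When the origin moves to $1$, the test fires and makes $x_a-x_b=P/2$. It never fires again, since from then on $x_j-x_a\le3/8$. The first job now chooses $b$, leaving $x_b-x_a=P/2$. The second then chooses $a$, restoring $x_a-x_b=P/2$. Both coordinates gain $P-1$ in every subsequent round.

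The scalar $c_0$ of the extended round does not depend on $P$. After rescaling, the largest load grows at rate $(P-1)/c_0$ per step. Choosing $P\ge Kc_0+3$ proves (b). ∎
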